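\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\ntk}{\boldsymbol{k}}
\newcommand{\Ball}{\mathcal{B}_L}
\newcommand{\Sob}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Rad}{Rad}

\title{Spectral Analysis of Deep Residual Networks Without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias-free ReLU residual network of depth $L$ and branch scale $L^{-\gamma}$, $1/2<\gamma<1$, has the same limiting neural tangent kernel as a two-layer network. On $\Sp$ this kernel assigns squared norm of order $k^d$ to an even frequency $k$, and it cannot represent odd frequencies $k\ge3$. We determine what the network itself computes, at finite width $m$ and large depth, within normalized distance $R$ of its random initialization. Up to constants, and for all $R$ up to order $\sqrt m$, it computes an explicit class of Sobolev functions, outside an exceptional set whose measure has sharp order $(R^2/m)^{d-1}$. At $R=C\sqrt m$ it approximates every continuous function bounded by $\sqrt m$. As a result, the squared distance needed to express a typical harmonic of frequency $k$ has order $\min\{k^d,m\}$ for even $k$ and $\min\{k^d+\sqrt m\,k^{d/2-1},m\}$ for odd $k\ge3$. Frequency bias therefore ends at $k\asymp m^{1/d}$, and a ball of fixed radius fits any number of arbitrary binary labels. The condition $\gamma<1$ is necessary, although $\gamma=1$ gives the same limiting kernel.
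\end{abstract}

\section{Introduction}

Residual networks \cite{he} build a function by composing many small perturbations of the identity. A basic question is what this composition adds to the power of a single block.

The neural tangent kernel (NTK) \cite{jacot} suggests that it adds nothing. Belfer, Geifman, Galun and Basri \cite{belfer} proved that the kernel of a fully connected ReLU residual network (ResNTK) has eigenvalues of order $k^{-d}$ on $\Sp$, as do the Laplace kernel and the NTK of a plain network. They also proved that with branch scale $\alpha=L^{-\gamma}$, $1/2<\gamma\le1$, ResNTK converges with depth to the NTK of a two-layer network. In particular, without bias it loses all odd frequencies $k\ge3$. They concluded that the kernel explains residual networks only in part, and named finite width as one possible reason.

In this paper we carry out the corresponding analysis for the network itself. A ball in the Reproducing Kernel Hilbert Space (RKHS) of an NTK is the set of functions that the \emph{linearized} network computes within a given distance of its initialization. We keep the architecture, the initialization and the distance of \cite{belfer}, and remove the linearization. The width $m$ is finite, $1/2<\gamma<1$, and the depth tends to infinity. Our contributions are the following.
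\begin{enumerate}
\item We characterize the functions within distance $R\le c\sqrt m$ of initialization. Outside a set of measure $O((R^2/m)^{d-1})$ they are, up to constants, the $\sqrt m$-Lipschitz functions with
\[
\|f\|_{H^{d/2}}^2+\sqrt m\,\|f_{\rm odd}\|_{H^{d/2-1}}\le R^2 .
\]
The first term is the squared norm of the Laplace RKHS. The second has no counterpart in the kernel model.
\item We show that the exceptional set cannot be removed. On a set of this measure the network is subject to no smoothness constraint, and at $R=C\sqrt m$ the set is the whole sphere.
\item We find the cost of each frequency, with matching upper and lower bounds. For even $k$ the $k^d$ law holds up to $k\asymp m^{1/d}$, after which the cost stops growing. Low odd frequencies cost order $\sqrt m$.
\item We show that the Rademacher complexity of the ball has a floor of exact order $\sqrt m(R^2/m)^d$, which no sample size removes uniformly in depth. With $\gamma=1$ there is no floor.
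\end{enumerate}

The exponent found in \cite{belfer} is the source of these results. A stretch of many blocks acts on the hidden state as a vector field in the RKHS. With eigenvalues $k^{-d}$ such a field is H\"older continuous of order $1/2$, but it need not be Lipschitz. It can therefore shrink the data to an arbitrarily small size at bounded cost, and at a small size every computation is cheap. Most of our work goes into the converse, which limits what any choice of weights can achieve.

\section{Previous work}

The spectrum of the two-layer ReLU NTK, including the vanishing of its odd eigenvalues, was derived in \cite{basri,bm}. The RKHS of the deep kernel was identified with that of the Laplace kernel in \cite{geifman,bb,chen}. These results were extended to residual networks in \cite{belfer} and to convolutional residual networks in \cite{barzilai}. The two-layer limit of ResNTK is due to \cite{huang} for $\gamma=1$ and to \cite{belfer} for $1/2<\gamma<1$. In this range Yu et al.\ \cite{yu} obtain minimax rates for sufficiently wide, early-stopped networks. All of these works concern kernels, or networks wide enough to follow them.

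Chizat \cite{chizat} showed that at fixed width, in the range of scales we consider, a trained residual network converges with depth to an ODE whose drift is linear in the parameters. His theorem concerns smooth blocks and a fixed number of gradient steps. Our Lemma~\ref{lem:flow} is a ReLU version of this limit that holds uniformly on a ball of parameters. Flows of regular RKHS vector fields were studied as models of residual networks in \cite{owhadi,barboni}. The cost of deep networks under weight decay, which measures distance from the origin, is studied in \cite{jacotrank,boix,nakhleh}.

Generalization bounds in terms of distance from initialization are usually proved by linearization. For a related residual architecture and a layerwise radius $\tau$, Frei, Cao and Gu \cite{frei} bound the Rademacher complexity by a multiple of $\tau\sqrt{m/n}+\tau^{4/3}\sqrt{m\log m}$. The second term does not decrease with the sample size $n$. In our setting we show that such a term is necessary and find its order. Magen and Shamir \cite{magen} give lower bounds for specially chosen reference weights in growing dimension. Here the initialization is Gaussian, and dimension and width are fixed.

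Two ideas in our proofs come from analysis. Contracting a region before deforming it was used by Bauer and Maor \cite{bauer} to bound the diameter of diffeomorphism groups under weak Sobolev metrics. Integrating a maximal function along trajectories was used by Crippa and De Lellis \cite{crippa} to show that Sobolev flows are Lipschitz off a small set. Their estimate assumes a bound on the compression of the flow. We have no such bound, and we need $d/2$ derivatives along a moving surface in $\Real^m$, with constants independent of $m$.

\section{Preliminaries}

Throughout, $d\ge3$ and $m\ge d+2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and for the operator norm of a multilinear map, and $\mu$ for the uniform probability measure on $\Sp$. For a function $f$ on $\Sp$, let $f_k$ be its projection on the spherical harmonics of frequency $k$, and put
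\[
\|f\|_{H^t}^2=\sum_{k\ge0}(1+k)^{2t}\|f_k\|_2^2,\qquad f_{\rm odd}=\sum_{k\ge3,\ k\text{ odd}}f_k .
\]
Proofs are given in the appendix.

\subsection{Residual networks}

We use the bias-free model of \cite{huang,belfer}. With $\sigma$ the ReLU,
\[
g(x,\theta)=v^Tx_L,\qquad x_\ell=x_{\ell-1}+\frac{\sqrt2\,\alpha}{m}V_\ell\,\sigma(W_\ell x_{\ell-1}),\qquad x_0=\bar Ax,\quad \bar A=\frac{A}{\sqrt m}.
\]
The trainable parameters are $\theta=(V_\ell,W_\ell)_{\ell\le L}$, where $V_\ell,W_\ell\in\Real^{m\times m}$. Their initial value $\theta_0$ has independent standard normal entries. Except in Theorem~\ref{thm:gamma1}, $\alpha=L^{-\gamma}$ with $1/2<\gamma<1$.

The matrix $A\in\Real^{m\times d}$ and the vector $v\in\Real^m$ are not trained. Let $v_\perp$ be the component of $v$ orthogonal to the range of $A$. We fix any pair such that the singular values of $\bar A$ lie in $[0.9,1.1]$, $|v|\le2\sqrt m$ and $|v_\perp|\ge\sqrt m/2$. A standard normal pair has these properties with probability at least $1-Ce^{-cm}$. \emph{With high probability} (w.h.p.) means with probability tending to one over $\theta_0$ as $L\to\infty$, all other quantities being fixed.

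We study the functions $h_\theta=g(\cdot,\theta)-g(\cdot,\theta_0)$ for $\theta$ in the ball
\[
\Ball(R)=\{\theta:\ 2\alpha^2L\,|\theta-\theta_0|^2\le R^2\}.
\]
The unnormalized NTK of this model is $2\alpha^2L(1+\alpha^2)^{L-1}$ times ResNTK, and $(1+\alpha^2)^{L-1}\to1$. Thus $R$ is measured in the units of the RKHS norm of ResNTK. We call a function $f$ \emph{reachable with radius $R$} on a set $U$ if for every $\eta>0$, w.h.p.\ some $\theta\in\Ball(R)$ satisfies $\sup_U|h_\theta-f|\le\eta$. If no set is named, $U=\Sp$.

\subsection{The limiting kernel}

The limit of ResNTK is the two-layer kernel $\ntk(y,z)=|y||z|\,\ntk(y^Tz/|y||z|)$, where
\begin{equation}\label{eq:k}
\ntk(u)=\frac u2+\frac{2u\arcsin u+\sqrt{1-u^2}}{2\pi}=\frac u2+\sum_{n\text{ even}}a_nu^n,\qquad a_n\asymp(n+1)^{-3/2}.
\end{equation}
On $\mathbb S^{n-1}$ its eigenvalues of even frequency $k$ are comparable to $(1+k)^{-n}$, with constants depending on $n$, and those of odd frequency $k\ge3$ vanish \cite[Proposition 5]{bm}. We write $\hh$ for the RKHS of $\ntk$ on $\Real^m$. For a vector field $F\in\hh^m$ we put $\|F\|^2=\sum_i\|F_i\|_\hh^2$.

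\section{Spectral Analysis of Residual Networks}

In this section we describe the functions computed on $\Ball(R)$, and deduce the cost of each frequency.

\subsection{Functions near initialization}

Define
\[
N_m(f)=\|f\|_{H^{d/2}}^2+\sqrt m\,\|f_{\rm odd}\|_{H^{d/2-1}},\qquad
\Sob(R)=\{f:\ N_m(f)\le R^2,\ \Lip f\le\sqrt m\}.
\]

\begin{theorem}\label{thm:class}
\emph{(a)} If $0<R\le\sqrt m$, every $f\in\Sob(R)$ is reachable with radius $CR$.

\emph{(b)} Let $0<R\le c\sqrt m$ and $\eta>0$. W.h.p., for every $\theta\in\Ball(R)$ there are $f\in\Sob(CR)$ and a closed set $G\subset\Sp$ such that $\mu(G^c)\le C(R^2/m)^{d-1}$ and, for all $x\in\Sp$,
\[
|h_\theta(x)-f(x)|\le\eta+C\sqrt m\,\dist(x,G),\qquad \dist(x,G)\le CR^2/m .
\]
\end{theorem}

Part (b) allows an arbitrary term of height $O(R^2/\sqrt m)$ on a set of measure $O((R^2/m)^{d-1})$. The next theorem shows that both orders are attained.

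\begin{theorem}\label{thm:free}
\emph{(a)} Let $0<R\le\sqrt m$ and let $U$ be a spherical cap of Euclidean radius $R^2/m$. Every continuous $f$ with $\sup_U|f|\le R^2/\sqrt m$ is reachable on $U$ with radius $CR$.

\emph{(b)} Every continuous $f:\Sp\to[-\sqrt m,\sqrt m]$ is reachable with radius $C\sqrt m$.
\end{theorem}

The proofs of both theorems pass through flows. A \emph{control} is a piecewise continuous map $t\mapsto F_t\in\hh^m$ on $[0,1]$. Its \emph{length} is $\int_0^1\|F_t\|dt$. It is \emph{regular} if $\sup_t\Lip F_t<\infty$, and then it defines a flow by $\partial_t\Phi_t=F_t(\Phi_t)$, $\Phi_0(x)=\bar Ax$.

\begin{lemma}\label{lem:flow}
Let $R,\eta>0$ and $\eps=R/\sqrt m$.

\emph{(a)} W.h.p., for every $\theta\in\Ball(R)$ there is a piecewise constant control with $\int_0^1\|F_t\|^2dt\le\eps^2$ such that, for every input $x\in\Sp$, the path $y(t)=x_{\lfloor tL\rfloor}$ satisfies
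\begin{equation}\label{eq:approx}
\sup_{t\le1}\Big|y(t)-\bar Ax-\int_0^tF_\tau(y(\tau))\,d\tau\Big|\le\eta .
\end{equation}
For $\theta=\theta_0$ one may take $F=0$.

\emph{(b)} If a regular control has length less than $\eps$, then $v^T(\Phi_1-\Phi_0)$ is reachable with radius $R$.
\end{lemma}

\subsection{The cost of a frequency}

For a tolerance $\eta_0>0$ let
\[
\cost_L(f)=\inf\{2\alpha^2L|\theta-\theta_0|^2:\ \|h_\theta-f\|_2\le\eta_0\}.
\]
For a kernel model and a normalized eigenfunction $f$, this quantity is proportional to the inverse eigenvalue. Our main theorem determines it for the network.

\begin{theorem}\label{thm:freq}
There is $\eta_0=\eta_0(d)\in(0,1/8]$ with the following property. Let $Q\ge1$ and $m\ge m_0(d,Q)$. Let $Y$ be a spherical harmonic of frequency $k\ge2$ with $\|Y\|_2=1$ and $\|Y\|_4\le Q$. Then w.h.p.
\[
\cost_L(Y)\asymp
\begin{cases}
\min\{k^d,\ m\},&k\text{ even},\\[2pt]
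\min\{k^d+\sqrt m\,k^{d/2-1},\ m\},&k\text{ odd},
\end{cases}
\]
with constants depending only on $d$ and $Q$.
\end{theorem}

A uniformly random unit harmonic has $\mathbb E\|Y\|_4^4\le3$, so $Q=2$ covers most harmonics of every frequency. The theorem exhibits three ranges. Below $k\asymp m^{1/(d+2)}$, odd frequencies cost more than even ones. From there to $k\asymp m^{1/d}$ both parities follow the $k^d$ law. Beyond that, all frequencies have the same cost up to constants.

\section{Comparison of Residual Networks and ResNTK}

Frequency three is absent from the limiting RKHS, but the network expresses it at $R\asymp m^{1/4}$. At this radius linearization already fails by a constant amount. Theorem~\ref{thm:class} shows that Sobolev smoothness nevertheless persists on most of the sphere up to $R\asymp m^{1/2}$.

The lower bounds also constrain training. Gradient flow $\dot\theta=-(2\alpha^2L)^{-1}\nabla\mathcal L$ is the dynamics that ResNTK models. For a nonnegative loss with $\mathcal L(\theta_0)\le1$, its energy inequality reads $2\alpha^2L\int_0^T|\dot\theta|^2dt\le1$. By Cauchy--Schwarz, any path with this property has $\theta_T\in\Ball(\sqrt T)$. This gives a frequency bias for training that does not assume the tangent kernel stays fixed.

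\begin{corollary}
In the setting of Theorem~\ref{thm:freq}, w.h.p.\ every absolutely continuous path from $\theta_0$ that obeys the energy inequality and has $\|h_{\theta_T}-Y\|_2\le\eta_0$ satisfies $T\gtrsim\min\{k^d,m\}$. For odd $k$ it also satisfies $T\gtrsim\min\{\sqrt m\,k^{d/2-1},m\}$.
\end{corollary}

We next compare capacities. Let
\[
\Rad_n(R)=\mathbb E\sup_{\theta\in\Ball(R)}\frac1n\sum_{i=1}^ns_ih_\theta(z_i),
\]
where the expectation is over independent $z_i\sim\mu$ and uniform signs $s_i$, with $\theta_0$ fixed. For the RKHS ball the corresponding quantity is at most $R/\sqrt n$.

\begin{theorem}\label{thm:rad}
For $0<R\le c\sqrt m$ and every $n\ge n_0(d,m,R)$, w.h.p.
\[
\Rad_n(R)\asymp\sqrt m\,(R^2/m)^d .
\]
Moreover, for any $n$ distinct inputs and any $\eta>0$, w.h.p.\ each of their $2^n$ labelings by $\pm1$ is fitted to accuracy $\eta$ by some $\theta\in\Ball(C\sqrt m)$.
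\end{theorem}

Hence at no width and no positive radius does the Rademacher complexity tend to zero uniformly in depth. This is so even though $|\theta-\theta_0|/|\theta_0|\to0$ on these balls. The limiting kernel is the same for $\gamma=1$, but there the conclusion is reversed.

\begin{theorem}\label{thm:gamma1}
Let $\alpha=1/L$. W.h.p., for all $R>0$ and $\theta\in\Ball(R)$, the function $h_\theta$ is $C\sqrt m\,e^{R^2/m}$-Lipschitz on $\Real^d$. On this event $\Rad_n(R)\to0$ as $n\to\infty$ at a rate independent of $L$, and $\cost_L(Y)\ge m\log(ck/\sqrt m)$ for every unit harmonic $Y$ of frequency $k\ge1$.
\end{theorem}

\section{Conclusion}

We have described the functions that a deep residual network computes near its random initialization. The $k^{-d}$ spectrum governs the network far beyond the range of linearization, but only up to frequency $m^{1/d}$. Composition has two effects that the kernel misses. It restores the odd frequencies at a cost proportional to $\sqrt m$, and it removes all smoothness constraints on a cap of radius $\rho$ at cost $m\rho$.

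Our results take $L\to\infty$ at fixed width and give no rate in $L$. The upper bounds assert that suitable weights exist, and we do not show that gradient descent finds them. The scale $\gamma=1/2$, at which the initial network no longer converges to a linear map, remains open, as does the case $d=2$.

\appendix
\section*{Appendix}

We write $\eps=R/\sqrt m$ and $s=d/2$. We use the standard facts on sums, restrictions and domination of reproducing kernels \cite{aronszajn}. We also use the uniform law of large numbers, for VC classes and for compactly and continuously parametrized classes, each with an integrable envelope \cite{vdv}.

\section{Networks and flows}

In this section $K$ denotes constants depending on $m$ and $R$. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over $\theta\in\Ball(R)$ and inputs in $\Sp$.

There are $N=Lm$ neurons. Neuron $i$ lies in layer $\ell(i)$. Let $u_i$ and $w_i$ be its initial column of $V_{\ell(i)}$ and row of $W_{\ell(i)}$. Write their values at $\theta$ as $u_i+\delta p_i$ and $w_i+\delta q_i$, where $\delta=1/(\sqrt2\alpha L)$. Since $\gamma<1$, $\delta\to0$. The condition $\theta\in\Ball(R)$ becomes
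\begin{equation}\label{eq:budget}
\frac1N\sum_i(|p_i|^2+|q_i|^2)\le\eps^2 .
\end{equation}
The recursion becomes $x_\ell-x_{\ell-1}=Z_\ell(x_{\ell-1})+N^{-1}\sum_{\ell(i)=\ell}T_i(x_{\ell-1})$, where
\[
Z_\ell(y)=\frac{\sqrt2\alpha}{m}\sum_{\ell(i)=\ell}u_i\sigma(w_i^Ty),\qquad
T_i(y)=p_i\sigma(w_i^Ty)+(u_i+\delta p_i)\frac{\sigma(w_i^Ty+\delta q_i^Ty)-\sigma(w_i^Ty)}{\delta}.
\]
We have $|T_i(y)|\le\tau_i|y|$ with $\tau_i=|p_i||w_i|+|u_i||q_i|+\delta|p_i||q_i|$. For an interval $I$ of layers put $\tau(I)=N^{-1}\sum_{\ell(i)\in I}\tau_i$. By \eqref{eq:budget} and Cauchy--Schwarz, w.h.p.\ $\tau([1,L])\le K$ on the whole ball.

The parameter $\theta$ may depend on all of $\theta_0$, so the sums in the next lemma need not be martingales. We treat them by the subdivision argument of Young integration \cite{young}.

\begin{lemma}\label{lem:noise}
W.h.p.\ all states satisfy $|x_\ell|\le K$, and $\max_I|\sum_{\ell\in I}Z_\ell(x_{\ell-1})|=o(1)$.
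\end{lemma}

\begin{proof}
The map $Z_I=\sum_{\ell\in I}Z_\ell$ is continuous, and it is linear on each of the at most $(N+1)^m$ cells cut out by the hyperplanes $w_i^\perp$. W.h.p.\ $\max_i|w_i|\le\log L$. Given such $w_i$, each entry of the Jacobian on a cell is a centered Gaussian with standard deviation at most $K\alpha\sqrt{|I|}\log L$. A union bound over intervals, cells and entries gives, w.h.p.,
\[
\Lip Z_I\le\zeta\sqrt{|I|/L}\quad\text{for all }I,\qquad \zeta=L^{1/2-\gamma}\log^2L .
\]
Fix $\theta$ and an input. Let $X=\max_\ell|x_\ell|$ and $H=\max_I\sqrt{L/|I|}\,|\sum_{\ell\in I}Z_\ell(x_{\ell-1})|$. To an interval $J=(a,b]$ attach the vector $Z_J(x_a)$. Splitting $J$ at an integer $c$ nearest its midpoint changes the sum of the attached vectors by $Z_{(c,b]}(x_c)-Z_{(c,b]}(x_a)$. This change has norm at most
\[
\zeta\sqrt{|J|/L}\,\big(H\sqrt{|J|/L}+X\tau(J)\big).
\]
Starting from $I$, at most $1+\log_2L$ rounds of splitting produce $\sum_{\ell\in I}Z_\ell(x_{\ell-1})$. The changes in one round total at most $\zeta\sqrt{|I|/L}\,(H+KX)$. Hence
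\[
H\le\zeta X+\zeta(1+\log_2L)(H+KX),
\]
and since $\gamma>1/2$ we get $H=o(1)X$. The discrete Gr\"onwall inequality gives $X\le(1.1+H)e^K$. Both claims follow.
\end{proof}

Fix an integer $\nu$, and split the layers into $\nu$ consecutive groups whose sizes differ by at most one. The constants $K$ will not depend on $\nu$. Group $b$ has $N_b$ neurons, and $z_b$ denotes the state entering it. Cauchy--Schwarz gives $\tau(\text{group }b)\le K\nu^{-1/2}+o(1)$. So w.h.p.\ all states of group $b$ lie within $\omega=K\nu^{-1/2}$ of $z_b$. Define the linear map
\[
\Pi(y;u,w):(p,q)\mapsto p\,\sigma(w^Ty)+u\,\one\{w^Ty>0\}\,q^Ty,
\]
and write $\Pi_i(y)=\Pi(y;u_i,w_i)$.

\begin{lemma}\label{lem:freeze}
$N^{-1}\sum_b\sum_{i\in b}|T_i(x_{\ell(i)-1})-\Pi_i(z_b)(p_i,q_i)|\le r(\nu)+o(1)$, where $r(\nu)\to0$ as $\nu\to\infty$.
\end{lemma}

\begin{proof}
Let $y=x_{\ell(i)-1}$. The difference quotient in $T_i(y)$ equals $\vartheta q_i^Ty$ with $\vartheta\in[0,1]$. Moreover $\vartheta=\one\{w_i^Tz_b>0\}$ unless $|w_i^Tz_b|\le\omega|w_i|+K\delta|q_i|$. Let $\one_i$ be the indicator of this last event. The $i$th term is at most
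\[
\omega\tau_i+K\delta|p_i||q_i|+|u_i||q_i||z_b|\one_i .
\]
The first two terms average to at most $K\omega+o(1)$. By H\"older's inequality the third averages to at most $K(N^{-1}\sum_b\sum_{i\in b}|z_b|^4\one_i)^{1/4}$. For large $L$,
\[
\one_i\le\one\{|q_i|>\delta^{-1/2}\}+\one\{|w_i^Tz_b|\le\omega(1+|w_i|)\}.
\]
The first indicator has average at most $\delta\eps^2$. The second describes a slab in the variable $w_i/(1+|w_i|)$, and slabs form a VC class. By the uniform law in each group, its contribution is at most
\[
\sup_{|z|\le K}|z|^4\,\mathbb P\big(|w^Tz|\le\omega(1+|w|)\big)+o(1).
\]
The supremum tends to zero with $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Put
\[
\hat F_b(y)=\frac1{N_b}\sum_{i\in b}\Pi_i(y)(p_i,q_i),\quad
E_b^2=\frac1{N_b}\sum_{i\in b}(|p_i|^2+|q_i|^2),\quad
\hat\ntk_b(y,z)=\frac1{N_b}\sum_{i\in b}\Pi_i(y)\Pi_i(z)^T .
\]
Then $\hat F_b$ has norm at most $E_b\le K\sqrt\nu$ in the RKHS of the matrix kernel $\hat\ntk_b$. For Gaussian $(u,w)$ the arc-cosine formulas give $\mathbb E\,\Pi(y;u,w)\Pi(z;u,w)^T=\ntk(y,z)I_m$. By the uniform law, $\hat\ntk_b=\ntk I_m+o(1)$ uniformly on bounded sets. As $\ntk$ is Lipschitz on bounded sets, for $|y|,|z|\le K$ and $F\in\hh^m$ we have
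\begin{equation}\label{eq:holder}
|F(y)-F(z)|^2\le K\|F\|^2|y-z|,\qquad |\hat F_b(y)-\hat F_b(z)|^2\le E_b^2\big(K|y-z|+o(1)\big).
\end{equation}

Suppose that fields $F_b\in\hh^m$ satisfy $\sum_b(N_b/N)\|F_b\|^2\le\eps^2$ and $\sup_{|y|\le K}|F_b-\hat F_b|\le\eta/2$. Use them consecutively, for times $N_b/N$, as a control. By Lemmas~\ref{lem:noise} and~\ref{lem:freeze}, the displacement after each complete group is the corresponding partial sum of $(N_b/N)\hat F_b(z_b)$, up to $r(\nu)+o(1)$. Replacing $\hat F_b(z_b)$ by $F_b(y(t))$ costs $\eta/2+K\sqrt\omega$, by \eqref{eq:holder}. An incomplete group costs $K\nu^{-1/2}$. So \eqref{eq:approx} holds w.h.p.\ once $\nu$ is large.

(a) We construct such $F_b$. Take a fine finite net of $\{|y|\le K\}$, and let $\hat\Gamma$ and $\Gamma$ be the Gram matrices of $\hat\ntk_b$ and $\ntk I_m$ on it. The values of $\hat F_b$ on the net are $\hat\Gamma^{1/2}\xi$ for some $|\xi|\le E_b$. There is $F_b\in\hh^m$ with values $\Gamma^{1/2}\xi$ and $\|F_b\|\le E_b$. Since $\hat\Gamma^{1/2}-\Gamma^{1/2}=o(1)$, the two fields are close on the net, and by \eqref{eq:holder} they are close on the whole ball. For $\theta=\theta_0$ we get $F_b=0$.

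(b) Reparametrize time proportionally to $\int(\|F_t\|+\iota)dt$, with $\iota>0$ small. The control stays regular, $\Phi_1$ is unchanged, and now $\sup_t\|F_t\|<\eps$. Let $F_b$ be its value at time $b/\nu$. By the feature description of an RKHS, $F_b=\mathbb E\,\Pi(\cdot;u,w)\psi_b(u,w)$ for some $\psi_b$ with $\mathbb E|\psi_b|^2=\|F_b\|^2$. Set $(p_i,q_i)=\psi_b(u_i,w_i)$ in group $b$. The law of large numbers gives \eqref{eq:budget} w.h.p. It also gives $\hat F_b\to F_b$ pointwise, hence uniformly on bounded sets by \eqref{eq:holder}. As $\nu\to\infty$ the sampled control converges to $F$ in $L^1([0,1];\hh^m)$. So for every $\eta$, \eqref{eq:approx} can be arranged for $F$ itself. Gr\"onwall's inequality gives $|x_L-\Phi_1(x)|\le\eta\exp(\sup_t\Lip F_t)$. Finally, at $\theta_0$ we have $x_L=\bar Ax+o(1)$.
\end{proof}

\section{Constructions}

\begin{lemma}\label{lem:sum}
Let $0<t<d$. If functions $\omega_j$, $j\ge0$, on a sphere satisfy $\|\omega_j\|_2+2^{-jd}\|\omega_j\|_{H^d}\le2^{-jt}c_j$, then $\|\sum_j\omega_j\|_{H^t}^2\lesssim\sum_jc_j^2$.
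\end{lemma}

\begin{proof}
Let $P_i$ project on the frequencies with $2^i\le1+k<2^{i+1}$. Then
\[
2^{it}\|P_i\omega_j\|_2\lesssim c_j\min\{2^{(i-j)t},2^{(j-i)(d-t)}\}.
\]
Apply Young's convolution inequality for sequences.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $f$ be a smooth even function on the unit sphere of a subspace of $\Real^m$ of dimension $n\in\{d+1,d+2\}$. Then $f$ has an extension $F\in\hh$, depending linearly on $f$, with $\|F\|_\hh\lesssim\|f\|_{H^{n/2}}$ and $\Lip F\lesssim\|f\|_{H^n}$ on $\Real^m$.
\end{lemma}

\begin{proof}
Let $\lambda_k\asymp(1+k)^{-n}$ be the even eigenvalues of $\ntk$ on that sphere, and let $\psi=\sum_kf_k/\lambda_k$. Put $F=\int\ntk(\cdot,z)\psi(z)dz$. Then $F$ extends $f$ and $\|F\|_\hh^2=\sum_k\|f_k\|_2^2/\lambda_k$. The function $\ntk(\cos\vartheta)$ is Lipschitz in $\vartheta$. So $\ntk(\cdot,z)$ is Lipschitz on $\Real^m$ with an absolute constant when $|z|=1$, and $\Lip F\lesssim\|\psi\|_2$.
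\end{proof}

All controls below consist of linear fields and such extensions, and they are regular. Like all elements of $\hh^m$, they are positively homogeneous.

Let $e_b=v_\perp/|v_\perp|$, and let $e_a$ be a unit vector orthogonal to $v$ and to the range of $A$. Write $(x,a,b)$ for the point $\bar Ax+ae_a+be_b$. The output at this point is $v^T\bar Ax+|v_\perp|b$. Fix a smooth even $\chi:\Real\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

Radial projection maps the cylinder $\{|x|=1,\ |a|,|b|\le C\}$ into the unit sphere of a $(d+2)$-dimensional subspace. It and its inverse have derivatives bounded in terms of $d$. So by Lemma~\ref{lem:ext}, a smooth even function supported in this cylinder extends to $\hh$, with norm controlled by its $H^{s+1}$ norm. In particular, for $0<a_0\le1$ the field $a_0\chi(a)\chi(b)e_a$ moves $(x,0,0)$ to $(x,a_0,0)$ for all $x\in\Sp$, and it has length $O(a_0)$. We call this the \emph{shift} by $a_0$. It breaks the antipodal symmetry of the data.

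\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
Averaging over rotations preserves $\Sob(R)$, so we may assume that $f$ is smooth. Put $\phi=f/|v_\perp|$. Then
\[
\Lip\phi\le2,\qquad \|\phi\|_\infty\lesssim\|\phi\|_{H^s}\lesssim\eps,\qquad \|\phi_{\rm odd}\|_{H^{s-1}}\lesssim\eps^2 .
\]
First shift by $\eps$. We then move each point along $(x,\eps,t\phi(x))$, $0\le t\le1$.

Let $\phi_{\rm lin}$ be the component of frequency one. Let $\phi_j^+$ and $\phi_j^-$ be the even and odd parts of $P_j(\phi-\phi_{\rm lin})$. Let $\bar\phi_j$ be a mollification of $\phi$ with $|\phi-\bar\phi_j|\le2^{-j}$ and $|\nabla^n\bar\phi_j|\le C_n2^{j(n-1)}$ for $n\ge1$. On the cylinder, with $y=(x,a,b)$, define
\[
\xi_j(y)=\chi(2^j(a-\eps))\,\chi(2^j(b-t\bar\phi_j(x))),\qquad \zeta_j(y)=1-(1-\xi_j(y))(1-\xi_j(-y)),
\]
\[
\omega_j(y)=\Big(\phi_j^+(x)+\frac a\eps\,\phi_j^-(x)\Big)\zeta_j(y).
\]
Each $\omega_j$ is even, and $\zeta_j=1$ at $(x,\eps,t\phi(x))$. The field $F_t=(\phi_{\rm lin}(x)+\sum_j\omega_j)e_b$ therefore produces the required motion. Since $\phi$ is smooth, the series converges with all its derivatives, uniformly in $t$.

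For each $x$, the support of $\zeta_j$ in $(a,b)$ has area $O(4^{-j})$, and $|a|\lesssim\eps+2^{-j}$ on it. The derivatives of $\zeta_j$ of order $n\le d$ are $O(2^{jn})$. Hence
\[
\|\omega_j\|_2+2^{-jd}\|\omega_j\|_{H^d}\lesssim2^{-j}\big(\|\phi_j^+\|_2+(1+2^{-j}/\eps)\|\phi_j^-\|_2\big).
\]
Apply Lemma~\ref{lem:sum} with exponent $s+1<d$. The linear part has norm $O(\eps)$ by \eqref{eq:k}, so
\[
\|F_t\|^2\lesssim\eps^2+\|\phi\|_{H^s}^2+\eps^{-2}\|\phi_{\rm odd}\|_{H^{s-1}}^2\lesssim\eps^2 .
\]
The total length is $O(\eps)$, and Lemma~\ref{lem:flow}(b) applies.
\end{proof}

The next lemma uses the contraction idea of \cite{bauer}.

\begin{lemma}\label{lem:shrink}
Let $n\in\{d,d+1\}$ and $0<\rho\le1$, and let $\phi:\Real^{n-1}\to[-4\rho,4\rho]$ be smooth. There is a piecewise smooth family of smooth vector fields $u_t$ on $\Real^n$, supported in the ball of radius $10$, whose flow takes $(\xi,0)$ to $(\xi,\phi(\xi))$ for all $|\xi|\le2\rho$, and such that $\int\|u_t\|_{H^{(n+1)/2}}dt\lesssim\sqrt\rho$. The constant does not depend on $\phi$.
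\end{lemma}

\begin{proof}
By the Fourier transform, $\|u(\cdot/\lambda)\|_{H^{(n+1)/2}}\le\lambda^{-1/2}\|u\|_{H^{(n+1)/2}}$ for $0<\lambda\le1$. Let $u_0(y)=y\chi(|y|/5)$, and proceed in three stages.

First let $\lambda$ decrease from $1$ to $\lambda_0$ at unit speed, and use the field $-\rho u_0(y/(\rho\lambda))$. This multiplies every point of the ball of radius $5\rho$ by $\lambda_0$. The length is $O(\sqrt\rho\int_0^1\lambda^{-1/2}d\lambda)=O(\sqrt\rho)$.

Next use the field $\lambda_0u(y/\lambda_0)$ for unit time, where $u(\xi,b)=\chi(|(\xi,b)|/(5\rho))\,(0,\phi(\xi))$. This takes $\lambda_0(\xi,0)$ to $\lambda_0(\xi,\phi(\xi))$. The length is at most $\lambda_0^{1/2}\|u\|_{H^{(n+1)/2}}$, which is below $\sqrt\rho$ for small $\lambda_0$.

Finally run the first stage backwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We may assume that $f$ is smooth. We apply Lemma~\ref{lem:shrink} in an affine hyperplane $\{l=1\}$ of an $(n+1)$-dimensional subspace, where $l$ is a linear form. A function $u$ on the hyperplane, supported in the ball of radius $10$, has the even homogeneous extension $|l(y)|u(y/l(y))$. For the two hyperplanes below, this extension is smooth on the unit sphere and has comparable Sobolev norms. Lemma~\ref{lem:ext}, applied to each of the $n$ components, then gives a regular control of length $O(\sqrt\rho)$ with the same flow on the hyperplane.

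(a) Let $z$ be the center of $U$ and $\rho=\eps^2$. Use the hyperplane $\{(z+\xi,0,b):\xi\perp z\}$, so that $n=d$. Each $x\in U$ has $x^Tz\ge1/2$, and $x=(x^Tz)(z+\xi)$ with $|\xi|\le2\rho$. Take $\phi(\xi)=f(x)/(|v_\perp|\,x^Tz)$, which is bounded by $4\rho$. By homogeneity the flow changes the output at $x$ by $f(x)$. Its length is $O(\eps)$.

(b) Shift by $1$. Then use the hyperplane $\{(\xi,1,b)\}$, so that $n=d+1$, with $\rho=1$ and with $\phi=f/|v_\perp|$ on $|\xi|=1$. The total length is $O(1)$.

In both cases Lemma~\ref{lem:flow}(b) completes the proof.
\end{proof}

\section{Smoothness outside an exceptional set}

In this section we prove Theorem~\ref{thm:class}(b). Put $D=d-1\ge2$ and $\hat y=y/|y|$. No constant depends on $m$.

\subsection{Decomposition into scales}

\begin{lemma}\label{lem:scales}
On the shell $1/2\le|y|\le2$, every $F\in\hh^m$ can be written as $F(y)=\Lambda y+\sum_{j\ge0}F^j(y)$, where $\Lambda$ is a matrix and the $F^j$ are smooth, even and compactly supported on $\Real^m$. There are numbers $E_j\ge0$ with $|\Lambda|^2+\sum_jE_j^2\lesssim\|F\|^2$ such that, for $\rho\ge2^{-j}$, the function
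\[
M_{j,\rho}(y)=\max_{0\le p\le d+1}\ \sup_{|z-y|\le\rho}2^{-jp}|\nabla^pF^j(z)|
\]
has the following properties.

\emph{(i)} $M_{j,\rho}\lesssim2^{-j/2}E_j$ everywhere.

\emph{(ii)} Let $U\subset\Sp$, and let $y:U\to\Real^m$ be measurable with $|y|\ge1/2$ and $|\hat y(x)-\hat y(x')|\ge\frac14(|x-x'|-6\cdot2^{-j})$. Then $\int_UM_{j,\rho}(y(x))^2d\mu\lesssim2^{-j}\rho^DE_j^2$.
\end{lemma}

\begin{proof}
The term $u/2$ in \eqref{eq:k} gives the linear part $\Lambda$. For the even part consider the kernels
\[
\ntk_j(y,z)=\int_{4^j}^{4^{j+1}}\lambda^{-3/2}e^{-\lambda|y-z|^2/2}d\lambda
\]
on $\Real^m$. On the unit sphere, $\sum_j\ntk_j$ is a power series in $u=y^Tz$ with coefficients
\[
\frac1{n!}\int_1^\infty\lambda^{n-3/2}e^{-\lambda}d\lambda\gtrsim(n+1)^{-3/2}.
\]
A constant multiple of it therefore dominates the even part of $\ntk$. So on the unit sphere the even part of $F$ equals $\sum_j\tilde F^j$, where $\tilde F^j$ has norm $E_j$ in the vector-valued RKHS of $\ntk_j$ and $\sum_jE_j^2\lesssim\|F\|^2$. Symmetrizing makes each $\tilde F^j$ even without increasing its norm. Set $F^j(y)=\psi(|y|)\tilde F^j(\hat y)$, where $\psi$ is smooth, supported in $[1/4,4]$, and satisfies $\psi(r)=r$ on $[1/2,2]$.

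Fix $p\le d+1$, and consider functionals $\varphi\mapsto2^{-jp}\nabla^p\varphi(z)[e_1,\dots,e_p]$ with unit vectors $e_i$. Differentiating the Gaussian shows that the inner product of two such functionals, based at $z$ and $z'$, is in absolute value at most
\begin{equation}\label{eq:gram}
C\,2^{-j}\exp(-4^j|z-z'|^2/4).
\end{equation}
The derivatives of $\hat y$ and $\psi(|y|)$ on $|y|\ge1/4$ have operator norms independent of $m$. So (i) follows from the chain rule and the case $z=z'$.

For (ii), note that $|z-y|\le\rho$ implies $|\hat z-\hat y|\le4\rho$. By the chain rule it suffices to bound the supremum of $2^{-jp}|\nabla^p\tilde F^j|$ over the ball of radius $4\rho$ about $\hat y(x)$. Choose measurably a point $z(x)$ and directions that attain half of this supremum. The resulting functionals define an operator $T$ from the scalar RKHS of $\ntk_j$ to $L^2(U)$. The kernel of $TT^*$ is bounded by \eqref{eq:gram}, and $|z(x)-z(x')|\ge|x-x'|/4-10\rho$. Its absolute integral in either variable is thus $O(2^{-j}\rho^D)$. Schur's test gives $\|T\|^2\lesssim2^{-j}\rho^D$. Apply $T$ to each coordinate of $\tilde F^j$ and sum the squares.
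\end{proof}

We use a maximal function of Peetre type \cite{peetre},
\[
b_j(y)=\sum_{i\ge0}2^{j-i}M_{j,2^{i-j}}(y).
\]
It is continuous, and it satisfies the one-sided estimate
\begin{equation}\label{eq:onesided}
|F^j(z)-F^j(y)|\le4b_j(y)|z-y|\qquad\text{for all }y,z\in\Real^m .
\end{equation}
Indeed, if $|z-y|\le2^{-j}$ we use the bound on $\nabla F^j$. Otherwise we choose $i$ with $2^{i-j-1}<|z-y|\le2^{i-j}$ and bound each of the two values by $M_{j,2^{i-j}}(y)$.

\begin{lemma}\label{lem:hedberg}
If $y:U\to\Real^m$ satisfies $|y|\ge1/2$ and $|\hat y(x)-\hat y(x')|\ge|x-x'|/4$, then $\|\sum_jb_j\circ y\|_{L^{2D}(U)}\lesssim\|F\|$.
\end{lemma}

\begin{proof}
We use Hedberg's method \cite{hedberg}. Fix $i$, and put $\rho_j=2^{i-j}$ and $m_j(x)=M_{j,\rho_j}(y(x))/\rho_j$. By Lemma~\ref{lem:scales}(ii), the function $\Sigma=(2^i\sum_j\rho_j^{1-D}m_j^2)^{1/2}$ has $\|\Sigma\|_{L^2(U)}\lesssim\|F\|$. By (i) and the definition of $\Sigma$,
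\[
m_j\lesssim2^{-i/2}\min\{\rho_j^{-1/2}\|F\|,\ \rho_j^{(D-1)/2}\Sigma\}.
\]
Since $D>1$, summing the two geometric series gives $\sum_jm_j\lesssim2^{-i/2}\|F\|^{1-1/D}\Sigma^{1/D}$. The $L^{2D}$ norm of this function is $O(2^{-i/2}\|F\|)$. Now sum over $i$.
\end{proof}

\subsection{The good set}

We choose a small constant $\kappa=\kappa(d)$, and then assume $\eps\le c$ with $c$ small in terms of $\kappa$. Apply Lemma~\ref{lem:flow}(a) with an accuracy $\eta'$ to be chosen at the end. Fix $\theta\in\Ball(R)$ and let $F_t$ be its control. Decompose each $F_t$ by Lemma~\ref{lem:scales}. The quantities $\Lambda,F^j,E_j,M_{j,\rho},b_j$ now depend on $t$, which we omit from the notation. We may assume $\int_0^1|\Lambda|dt\le\kappa$.

Since $|F_t(y)|\le\|F_t\||y|$, the network paths stay in the shell. By Lemma~\ref{lem:scales}(i) there is a finite $J_*$ such that they satisfy \eqref{eq:approx}, with error $2\eta'$, for the smooth field $\Lambda y+\sum_{j\le J_*}F^j(y)$. Let $\Phi_t$ be the flow of this field, started from $\Phi_0(x)=\bar Ax$. Again by (i), $|\Phi_t-\Phi_0|\lesssim\eps$. No constant below depends on $J_*$. Put $b=\sum_{j\le J_*}b_j$ and
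\[
G_t=\Big\{x:\ \int_0^t\big[b(\Phi_\tau(x))+b(\Phi_\tau(-x))\big]d\tau\le\kappa\Big\},\qquad G=G_1 .
\]
These sets are closed, symmetric and decreasing in $t$.

By \eqref{eq:onesided} and Gr\"onwall's inequality, $\Xi=\Phi_t-\Phi_0$ has Lipschitz constant at most $1.1(e^{5\kappa}-1)\le0.1$ on $G_t$. Also $|\Xi|\le0.1$. For unit vectors $x,x'$ and $\lambda>0$ we have $|1-\lambda|\le|x-\lambda x'|$ and $|x-x'|\le2|x-\lambda x'|$. So on $G_t$ we get $|\Xi(x)-\lambda\Xi(x')|\le0.3|x-\lambda x'|$, and hence $|\Phi_t(x)-\lambda\Phi_t(x')|\ge0.3|x-x'|$. Taking $\lambda=|\Phi_t(x)|/|\Phi_t(x')|$ and dividing by $|\Phi_t(x)|\le1.2$ gives
\begin{equation}\label{eq:colip}
|\hat\Phi_t(x)-\hat\Phi_t(x')|\ge|x-x'|/4\qquad(x,x'\in G_t).
\end{equation}
Lemma~\ref{lem:hedberg} thus applies on $G_t$ at each time. By Minkowski's inequality, the function
\[
x\mapsto\int_0^1\one_{G_t}(x)\big[b(\Phi_t(x))+b(\Phi_t(-x))\big]dt
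\]
has $L^{2D}$ norm $O(\eps)$. It equals $\kappa$ on $G^c$. Therefore
\begin{equation}\label{eq:bad}
\mu(G^c)\lesssim\eps^{2D},\qquad \dist(x,G)\lesssim\eps^2 .
\end{equation}
The second bound follows from the first, because $G^c$ contains the open cap of radius $\dist(x,G)$ about $x$.

Let $x^*$ be a nearest point of $G$ to $x$, chosen measurably with $(-x)^*=-x^*$. Estimate \eqref{eq:onesided} needs only one of the two points to be good. So Gr\"onwall's inequality gives, for the network state at every input $x$,
\begin{equation}\label{eq:stable}
|x_L-\Phi_1(x^*)|\lesssim|x-x^*|+\eta' .
\end{equation}

\subsection{Extension from the good set}

We extend $\Phi_1|_G$ by switching off, at each input, the scales finer than its distance to $G$. Let $U_j=\{x:\dist(x,G)\le3\cdot2^{-j}\}$. By mollification choose smooth even $\chi_j:\Sp\to[0,1]$, supported in $U_j$ and equal to $1$ where $\dist(x,G)\le2^{-j}$, with $|\nabla^p\chi_j|\lesssim2^{jp}$ for $p\le d+1$. For $-1\le J\le J_*$ define $\Psi^J_t(x)$ by
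\[
\partial_t\Psi^J=H^J(x,\Psi^J),\qquad \Psi^J_0=\Phi_0,\qquad H^J(x,y)=\Lambda y+\sum_{0\le j\le J}\chi_j(x)F^j(y).
\]
Then $\Psi^{-1}$ is linear in $x$, $\Psi^{J_*}=\Phi$ on $G$, and $|\Psi^J-\Phi_0|\lesssim\eps$. We shall show that
\[
f=v^T(\Psi_1^{J_*}-\Phi_0)
\]
belongs to $\Sob(CR)$.

First we claim that
\begin{equation}\label{eq:near}
|\Psi_t^J(x)-\Phi_t(x^*)|\le2r,\qquad r=\max\{|x-x^*|,2^{-J}\}.
\end{equation}
The coefficient of $F^j$ differs in the two equations only if $2^{-j}\le r$, and for such $j$ we have $|F^j|\le2^{-j}b_j\le rb_j$. With \eqref{eq:onesided}, Gr\"onwall's inequality bounds the left side by $(1.1+\kappa)e^{5\kappa}r$, which proves the claim.

Define the even functions
\[
\beta_j(x)=\one_{U_j}(x)\sum_\pm\int_0^12^jM_{j,8\cdot2^{-j}}(\Phi_t(\pm x^*))\,dt+\one_{\{j=0\}}\int_0^1|\Lambda|\,dt,
\]
and, for a given $J\ge0$,
\[
B_n(x)=\sum_{0\le j\le J}2^{j(n-1)}\beta_j(x).
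\]
They satisfy
\begin{equation}\label{eq:beta}
B_0\lesssim\eps,\qquad B_1\le9\kappa\le1,\qquad \|\beta_j\|_2\lesssim2^{j(1-s)}\eps_j\quad\text{with}\quad\sum_j\eps_j^2\lesssim\eps^2 .
\end{equation}
The first bound follows from Lemma~\ref{lem:scales}(i). The second follows from $2^jM_{j,8\cdot2^{-j}}\le8b_j$ and $x^*\in G$. The third is Lemma~\ref{lem:scales}(ii) for $y(x)=\Phi_t(\pm x^*)$ on $U_j$, whose hypothesis holds by \eqref{eq:colip}. Here $\eps_j=\int_0^1(E_j+\one_{\{j=0\}}|\Lambda|)dt$.

The sequence $B_n$ is log-convex and satisfies $B_n\le B_{n+1}\le2^JB_n$. Consequently
\begin{equation}\label{eq:convex}
B_a(1+B_n)\le2B_{a+n-1}\quad(a,n\ge1),\qquad B_aB_n\le B_0B_{a+n}\quad(a,n\ge0).
\end{equation}

\begin{lemma}\label{lem:tame}
For $0\le J\le J_*$ and $0\le n\le d$, pointwise in $x$ and uniformly in $t$,
\[
|\nabla^n(\Psi_t^J-\Phi_0)|\lesssim B_n,\qquad |\Psi_t^J-\Psi_t^{J-1}|\lesssim2^{-J}\beta_J .
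\]
The constants do not depend on $\kappa$.
\end{lemma}

\begin{proof}
Work in a fixed finite atlas of $\Sp$. If $j\le J$ and $x\in U_j$, then by \eqref{eq:near} the point $\Psi^J_t(x)$ is within $6\cdot2^{-j}$ of $\Phi_t(x^*)$. So the derivatives of $H^J$ of total order $p$, evaluated at $\Theta=(x,\Psi^J_t(x))$, have time integral $O(B_p)$. This gives the case $n=0$. Gr\"onwall's inequality and $B_1\le1$ give the case $n=1$.

For $n\ge2$, the chain rule expresses $\partial_t\nabla^n\Psi^J$ as a sum of terms $\nabla^pH^J[\nabla^{n_1}\Theta,\dots,\nabla^{n_p}\Theta]$ with $n_i\ge1$ and $\sum_in_i=n$. By induction and \eqref{eq:convex}, a term with $p\ge2$ has time integral
\[
\lesssim B_p\prod_{i=1}^p(1+B_{n_i})\lesssim B_{p+\sum_i(n_i-1)}=B_n .
\]
The term with $p=1$ is $\partial_yH^J\,\nabla^n\Psi^J$, and Gr\"onwall's inequality absorbs it.

For the second estimate, the two equations coincide if $x\notin U_J$. If $x\in U_J$, both solutions lie within $6\cdot2^{-J}$ of $\Phi_t(x^*)$. On this ball, the Lipschitz constant of $H^{J-1}(x,\cdot)$ has time integral at most $B_1$, and the supremum of $|F^J|$ has time integral at most $2^{-J}\beta_J$. Apply Gr\"onwall's inequality once more.
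\end{proof}

The case $n=1$ gives $\Lip f\le C\kappa\sqrt m$. This is at most $\sqrt m$ by the choice of $\kappa$.

Write $f=f_{\rm lin}+\sum_{J=0}^{J_*}\omega_J$, where $f_{\rm lin}=v^T(\Psi_1^{-1}-\Phi_0)$ is linear with norm $O(R)$, and $\omega_J=v^T(\Psi_1^J-\Psi_1^{J-1})$. Put $c_J=\sum_{j\le J}2^{-(J-j)s}\eps_j$, so that $\sum_Jc_J^2\lesssim\eps^2$. Lemma~\ref{lem:tame} and \eqref{eq:beta} give
\begin{equation}\label{eq:pieces}
\|\omega_J\|_2+2^{-Jd}\|\omega_J\|_{H^d}\lesssim\sqrt m\,\big(2^{-J}\|\beta_J\|_2+2^{-Jd}\|B_d\|_2\big)\lesssim\sqrt m\,2^{-Js}c_J .
\end{equation}
By Lemma~\ref{lem:sum}, $\|f\|_{H^s}\lesssim\sqrt m\,\eps=R$.

\subsection{The odd part}

Let $\omega_J^-$ be the odd part of $\omega_J$. We claim that it gains a factor $\eps2^J$ over \eqref{eq:pieces}:
\begin{equation}\label{eq:oddpieces}
\|\omega^-_J\|_2+2^{-Jd}\|\omega^-_J\|_{H^d}\lesssim\eps\sqrt m\,2^{-J(s-1)}c_J .
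\end{equation}
Let $C_1$ be a large constant. If $2^{-J}<C_1\eps$, the claim follows from \eqref{eq:pieces}. So assume $2^{-J}\ge C_1\eps$. By \eqref{eq:bad}, $\chi_j\equiv1$ for all $j\le J$.

Let $\Psi_+^J$ and $\Psi_-^J$ be the even and odd parts of $\Psi^J$ in $x$. Since $\Phi_0$ is odd, Lemma~\ref{lem:tame} gives $|\nabla^n\Psi_+^J|\lesssim B_n$, and in particular $|\Psi_+^J|\lesssim\eps$. The field $F^{\le J}=\sum_{j\le J}F^j$ is even. Hence $\partial_t\Psi_-^J=\Lambda\Psi_-^J+P^J$, where
\[
P^J=\tfrac12\big[F^{\le J}(\Psi_-^J+\Psi_+^J)-F^{\le J}(\Psi_-^J-\Psi_+^J)\big]
=\tfrac12\int_{-1}^1\nabla F^{\le J}(\Psi_-^J+\tau\Psi_+^J)\,\Psi_+^J\,d\tau .
\]
The same holds with $J-1$ in place of $J$, where $P^{-1}=0$. By \eqref{eq:near} and the choice of $C_1$, all evaluation points in $P^J$ and $P^{J-1}$ lie within $8\cdot2^{-J}$ of $\Phi_t(x^*)$. As $\Lambda$ does not depend on $x$,
\[
|\nabla^n\omega_J^-|\lesssim\sqrt m\int_0^1|\nabla^n(P^J-P^{J-1})|\,dt .
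\]

Differentiate the integral formula $n\le d$ times. The terms are indexed by $p\ge0$, $n_0\ge0$ and $n_1,\dots,n_p\ge1$ with $n_0+\dots+n_p=n$, where $n_0$ derivatives fall on the last factor $\Psi_+^J$. By \eqref{eq:convex} and \eqref{eq:beta}, each term has time integral
\[
\lesssim B_{p+1}B_{n_0}\prod_{i=1}^p(1+B_{n_i})\lesssim B_0B_{n+1}\lesssim\eps2^JB_d .
\]
This bound also holds for $P^{J-1}$. It proves the $H^d$ part of \eqref{eq:oddpieces}.

For the $L^2$ part, split $P^J-P^{J-1}$ into the contributions of the new field $F^J$, of the change in the evaluation point, and of the change in the last factor. By Lemma~\ref{lem:tame} their time integrals are at most constant multiples of
\[
\eps\beta_J,\qquad \eps B_2\,2^{-J}\beta_J,\qquad B_1\,2^{-J}\beta_J .
\]
Since $B_2\le2^J$ and $B_1\le2^JB_0$, each of these is $O(\eps\beta_J)$. This proves \eqref{eq:oddpieces}.

The function $f_{\rm odd}$ is the projection of $\sum_J\omega_J^-$ on the frequencies $k\ge3$. Lemma~\ref{lem:sum} with exponent $s-1>0$ gives $\sqrt m\|f_{\rm odd}\|_{H^{s-1}}\lesssim m\eps^2=R^2$. Thus $f\in\Sob(CR)$.

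Finally, $f(x^*)=v^T(\Phi_1(x^*)-\bar Ax^*)$ and $|g(x,\theta_0)-v^T\bar Ax|\le2\sqrt m\,\eta'$. With \eqref{eq:stable} and $\Lip f\le\sqrt m$ we obtain
\[
|h_\theta(x)-f(x)|\lesssim\sqrt m\,(\dist(x,G)+\eta').
\]
Taking $\eta'$ small and recalling \eqref{eq:bad} completes the proof of Theorem~\ref{thm:class}(b). \qed

\section{Frequencies and capacity}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
\emph{Upper bound.} The addition formula gives $\Lip Y\lesssim k^{d/2}$. So if $k^d\le cm$ with $c$ small, then $\Lip Y\le\sqrt m$ and $N_m(Y)\le m$. Theorem~\ref{thm:class}(a) then gives $\cost_L(Y)\lesssim N_m(Y)$, as required. If $k^d>cm$, clip $Y$ to $[-\sqrt m,\sqrt m]$. For large $m$ this changes $Y$ by at most $Q^2/\sqrt m\le\eta_0/2$ in $L^2$, and Theorem~\ref{thm:free}(b) gives $\cost_L(Y)\lesssim m$.

\emph{Lower bound for both parities.} The spherical Laplacian is the sum of the squares of the generators of rotations in the coordinate planes. So one generator $\partial$ has $\|\partial Y\|_2\ge k/d$. Let $T$ be composition with the rotation by angle $1/k$ in that plane, and let $\Delta=(T-I)^d$. On harmonics of frequency $k'$, the eigenvalues of $\partial$ are $\mathrm il$ with $|l|\le k'$. This implies
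\[
\|\Delta f\|_2\lesssim k^{-s}\|f\|_{H^s}\quad\text{for all }f .
\]
Also $|e^{\mathrm il/k}-1|\ge|l|/(2k)$ for $|l|\le k$. By Jensen's inequality, $\|\Delta Y\|_2\ge c_0:=(2d)^{-d}$. Set $\eta_0=2^{-d-2}c_0$.

Let $R^2=c'\min\{k^d,m\}$, and suppose that $\theta\in\Ball(R)$ has $\|h_\theta-Y\|_2\le\eta_0$. Take $f$ and $G$ from Theorem~\ref{thm:class}(b) with $\eta=\eta_0$, so that $\|f-Y\|_{L^2(G)}\le2\eta_0$. Let $E$ be the set of $x$ for which one of the $d+1$ points used by $\Delta$ lies outside $G$. Then $\mu(E)\lesssim(c')^{d-1}$, and
\[
c_0\le\|\Delta Y\|_{L^2(E)}+\|\Delta(Y-f)\|_{L^2(E^c)}+\|\Delta f\|_2\le2^dQ\mu(E)^{1/4}+\frac{c_0}2+CRk^{-s}.
\]
This is impossible if $c'=c'(d,Q)$ is small.

\emph{Lower bound for odd $k$.} If $k^{s+1}>\sqrt m$, then $\sqrt m\,k^{s-1}<k^d$ and we are done. Otherwise $k^d\le\sqrt m\,k^{s-1}$, and it suffices to exclude $R^2=c'\sqrt m\,k^{s-1}$. For this radius $\eps^2\le c'k^{-2}$. With $\theta$ and $f$ as above, Theorem~\ref{thm:class}(b) gives
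\[
\|h_\theta-f\|_2\le\eta_0+C\sqrt m\,\eps^2\eps^{d-1}\le\eta_0+Cc'k^{s-1}k^{1-d}\le\tfrac14 .
\]
Hence $\langle f,Y\rangle\ge1/2$, and so $\frac12\sqrt m\,k^{s-1}\le N_m(f)\le CR^2$. This is impossible for small $c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
For the upper bound use Theorem~\ref{thm:class}(b) with $\eta=\sqrt m\,\eps^{2d}$. The space $H^{d/2}$ is an RKHS with bounded kernel, so $\Sob(CR)$ contributes $O(R/\sqrt n)$. The remainder contributes at most
\[
\eta+C\sqrt m\ \mathbb E\sup_G\frac1n\sum_i\dist(z_i,G),
\]
where $G$ ranges over the sets satisfying \eqref{eq:bad}. The functions $\dist(\cdot,G)$ are bounded and $1$-Lipschitz, so they obey a uniform law of large numbers. Their means are $O(\eps^{2d})$. For large $n$ the total is $O(\sqrt m\,\eps^{2d})$.

For the lower bound let $U$ be a cap of radius $\eps^2$, so that $\mu(U)\gtrsim\eps^{2(d-1)}$. Fix distinct sample points and the signs of those in $U$. By Theorem~\ref{thm:free}(a), applied with a constant fraction of $R$ and with $U$ shrunk by a constant factor, w.h.p.\ some $\theta\in\Ball(R)$ has $s_ih_\theta(z_i)\ge c\sqrt m\,\eps^2$ for all $z_i\in U$. If no such $\theta$ exists, take $\theta=\theta_0$. This choice does not depend on the signs outside $U$, so their terms have mean zero. By Fubini's theorem, the probability over samples and signs that no such $\theta$ exists tends to zero in probability over $\theta_0$. Hence w.h.p.\ $\Rad_n(R)\gtrsim\sqrt m\,\eps^2\mu(U)\gtrsim\sqrt m\,\eps^{2d}$.

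For the last statement, apply Theorem~\ref{thm:free}(b) to a continuous interpolant of each of the finitely many labelings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma1}]
With $\alpha=1/L$, block $\ell$ has Lipschitz constant at most $\exp((|V_\ell|^2+|W_\ell|^2)/(mL))$, where the matrix norms are operator norms. At initialization $\sum_\ell(|V_\ell|^2+|W_\ell|^2)\le CmL$ w.h.p., by the law of large numbers. On $\Ball(R)$ this sum is therefore at most $2CmL+R^2L$. Multiplying over the blocks gives the Lipschitz bound.

Since $h_\theta(0)=0$, the functions $h_\theta$ on $\Sp$ lie in a compact subset of $C(\Sp)$ that does not depend on $L$. The Rademacher complexity of such a set tends to zero. Finally, if $\|h_\theta-Y\|_2\le\eta_0$, then
\[
\tfrac12\le\langle h_\theta,Y\rangle\le\|\nabla h_\theta\|_2/k\le C\sqrt m\,e^{R^2/m}/k,
\]
which gives the bound on the cost.
\end{proof}

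\end{document}
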